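# Simplices as least favorable references for the Gap statistic: two sharp large-k limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gap statistic compares the k-means dispersion of the data with that of a single-cluster reference distribution. On the line, the uniform reference is least favorable among log-concave laws. We study the multivariate problem with the covariance held fixed. No log-concave reference is then least favorable for every number of clusters $k$, but the uniform distribution on a simplex is asymptotically least favorable in two opposite regimes.

The first is $k^{1/p}\to\infty$, uniformly in the dimension $p$, for covariances of bounded condition number. For fixed $p$ and covariance, only simplices have this property. The second is $k\to\infty$ with $p\ge k-1$ and identity covariance. There the largest possible between-cluster variance is $(\log k+\gamma-1+o(1))^2$, where $\gamma$ is Euler's constant, whereas a box gives at most $2\log k$.

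The results follow from a sharp Rényi entropy inequality and an asymptotic Š­idák inequality for log-concave vectors. The proofs use the recent sharp entropy and Kannan–Lovász–Simonovits theorems.

## 1 Introduction

To decide whether data contain clusters, one must know how well a single cluster can be partitioned. Tibshirani, Walther & Hastie (2001), hereafter TWH, model a single cluster by a log-concave distribution and look for the one whose k-means error falls fastest. In one dimension it is the uniform distribution. In higher dimensions they show that any such distribution is degenerate. They therefore adapt the reference to the data, using a box aligned with the principal components.

Their impossibility argument lets the covariance degenerate. It leaves open the question that matters once the principal components are known: among log-concave laws with a given covariance, which is easiest to cluster?

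We answer this question for large $k$ at both ends of the range of dimensions. In each case the answer is a simplex. The results concern the population gap and are asymptotic in $k$. They do not identify the extremal law in the intermediate range, such as $\log k\asymp p$.

## 2 The population gap

For a random vector $X$ in $\mathbf R^p$ with covariance $\Sigma$, let

$$\mathrm{MSE}_X(k)=\min_{a_1,\dots,a_k}E\min_j\|X-a_j\|^2,\qquad B_X(k)=\operatorname{tr}\Sigma-\mathrm{MSE}_X(k).$$

These are the within-cluster and between-cluster variances. Let $\mathcal S^p(\Sigma)$ be the set of log-concave laws with mean zero and nonsingular covariance $\Sigma$. Members of $\mathcal S^p(I)$ are called isotropic. For data $X$ and reference $X^*$ in $\mathcal S^p(\Sigma)$, the population gap of TWH is

$$g(k)=\log\frac{\mathrm{MSE}_{X^*}(k)}{\mathrm{MSE}_X(k)}.$$

The reference is *least favorable at $k$* if $g(k)\le0$ for all $X\in\mathcal S^p(\Sigma)$.

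We identify a convex body with its uniform distribution. Put $q=p+1$ and let $\xi_i=E_i/(E_1+\dots+E_q)$, with independent standard exponentials $E_i$. The vector

$$\sqrt{q(q+1)}\,(\xi_1-1/q,\dots,\xi_q-1/q)\tag{1}$$

is uniform on an isotropic regular simplex in a $p$-dimensional subspace. This simplex has inradius $\sqrt{(p+2)/p}$ and volume

$$v_p=\frac{(p+1)^{(p+1)/2}(p+2)^{p/2}}{p!},$$

and $v_p^{1/p}\to e$. The simplices in $\mathcal S^p(\Sigma)$ are obtained by rotating it and applying $\Sigma^{1/2}$.

For a density $f$ and $0<\alpha<1$, write $N_\alpha(f)=(\int f^\alpha)^{1/(1-\alpha)}$. This is nonincreasing in $\alpha$, and strictly decreasing unless $f$ is uniform. For a uniform density it is the volume of the support.

We rely on three results.

**(E)** (OpenAI 2026.) A log-concave vector $U$ with a density on $\mathbf R^n$ has entropy $h(U)\ge n+\frac12\log\det\operatorname{Cov}U$. Equality holds exactly for invertible affine images of products of one-sided exponential laws.

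**(P)** (Bizeul, Klartag & Lehec 2026, Theorem 1.1.) There is a universal constant $\kappa$ such that $\operatorname{Var}\phi(X)\le\kappa E\|\nabla\phi(X)\|^2$ for every isotropic log-concave $X$ and every locally Lipschitz $\phi\in L^2$.

**(Z)** (Zador's theorem; Graf & Luschgy 2000, Theorem 6.2.) If $X$ has density $f$ and a finite moment of order greater than two, then $k^{2/p}\mathrm{MSE}_X(k)\to Q_pN_{p/(p+2)}(f)^{2/p}$. Here $Q_p>0$ depends only on $p$.

Both (E) and (P) are currently preprints. Theorems 1, 3 and 4 use (E). Theorems 2 and 5 use (P).

## 3 The reference distribution

We first suppose that there are many clusters relative to the dimension.

**Theorem 1** *Let the reference $X^*$ be any simplex in $\mathcal S^p(\Sigma)$.*

*(a) For every $\varepsilon>0$ and $b\ge1$ there is a constant $C=C(\varepsilon,b)$ with the following property. For every $p$, every $\Sigma$ of condition number at most $b$, and every $k\ge C^p$,*

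$$\sup_{X\in\mathcal S^p(\Sigma)}g(k)\le\varepsilon .$$

*(b) For every $\Sigma$ and every $X\in\mathcal S^p(\Sigma)$ with density $f$,*

$$\lim_{k\to\infty}g(k)=\frac2p\log\frac{v_p\sqrt{\det\Sigma}}{N_{p/(p+2)}(f)}\le0,$$

*with equality only if $X$ is uniform on a simplex.*

A box with the same covariance does not have this property. By (Z), its worst limiting gap is $\log(12/v_p^{2/p})$. This is $0$ for $p=1$ and about $0.14$ for $p=2$, and it tends to $\log(12/e^2)\approx0.48$.

Now suppose that the dimension is large relative to the number of clusters.

**Theorem 2** *As $k\to\infty$,*

$$\sup_{p\ge1}\ \sup_{X\in\mathcal S^p(I)}\sqrt{B_X(k)}=\log k+\gamma-1+o(1).$$

*For every $p\ge k-1$, the isotropic simplex has $\sqrt{B(k)}\ge\sum_{j=2}^k1/j$, and so attains the supremum up to $o(1)$. The isotropic cube has $B(k)\le2\log k$ in every dimension.*

For whitened data with $p\ge k-1$, the worst gap is therefore $(1+o(1))(\log k)^2/p$ with a cube as reference, and $o(\log k)/p$ with a simplex. For general $\Sigma$ with largest eigenvalue $\lambda_1$, the theorem gives $B_X(k)\le\lambda_1(\log k+\gamma-1+o(1))^2$.

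Some error term is unavoidable. The next result shows that the multivariate obstruction found by TWH persists at every fixed covariance.

**Theorem 3** *Let $p\ge2$ and let $\Sigma$ be nonsingular. The box in $\mathcal S^p(\Sigma)$ aligned with the principal components is least favorable at $k=2$, and no simplex is. Consequently no member of $\mathcal S^p(\Sigma)$ is least favorable at every $k$.*

## 4 Two inequalities for log-concave distributions

Theorem 1 rests on the following inequality. It applies to a class that contains all log-concave densities, and also the multivariate $t$ densities with at least three degrees of freedom.

**Theorem 4** *Let $f$ be a density on $\mathbf R^p$ with finite covariance $\Sigma$, and suppose that $f^{-1/(p+3)}$ is convex, with value $+\infty$ where $f=0$. Then for $0<\alpha\le(p+1)/(p+3)$,*

$$N_\alpha(f)\ge v_p\sqrt{\det\Sigma}.$$

*Simplices give equality. If $\alpha<(p+1)/(p+3)$, they are the only equality cases.*

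The k-means order $p/(p+2)$ lies in this range in every dimension. This is why the extremal law for clustering is the simplex, although the extremal law for Shannon entropy is exponential.

Theorem 2 rests on a probability inequality. Šidák (1967) showed that independence minimizes the probability of a centered rectangle among Gaussian vectors with given marginals. For high one-sided thresholds, independent exponentials play this role among all log-concave vectors.

**Theorem 5** *For every $\varepsilon>0$ there is a $t_0$ with the following property. Let $(Y_1,\dots,Y_k)$ be a jointly log-concave vector of any length, whose coordinates have mean zero and variance one. If $t_j\ge t_0$ for all $j$, then*

$$P(Y_j\le t_j\text{ for all }j)\ge\prod_{j=1}^k\bigl(1-e^{-1-t_j}\bigr)-\varepsilon .$$

The product is the exact probability for independent centered exponentials. No condition is placed on the correlations.

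## 5 Generating the reference data

A reference observation requires $p+1$ exponential variables.

1. Form the vector (1), and express it in an orthonormal basis of the hyperplane on which the coordinates sum to zero.
2. Multiply by the square root of the sample covariance matrix, and add the sample mean.

The rest of the Gap computation is unchanged. Theorem 3 suggests retaining the box for small $k$, for instance by using the lower of the two reference curves. We make no finite-sample claim for this procedure.

## 6 Other approaches

Helgeson & Bair (2016) respond to the negative result of TWH by estimating a unimodal reference from the data. They do not obtain a least favorable law. Marsiglietti & Kostina (2018) bound the rate-distortion function of a log-concave source through its entropy. The same classical argument, combined with (E), gives for all $k$ and all $X\in\mathcal S^p(\Sigma)$

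$$\mathrm{MSE}_X(k)\ge\frac{e}{2\pi}\,p\,\Bigl(\frac{\det\Sigma}{k^2}\Bigr)^{1/p}.\tag{2}$$

We use (2) for large $p$. It is not sharp in a fixed dimension such as $p=1$ or $2$.

In one dimension, sharp lower bounds on entropy in terms of variance were found by Madiman, Nayar & Tkocz (2021) and Białobrzeski & Nayar (2021) for symmetric laws, and by Melbourne, Nayar & Roberto (2023) without symmetry.

The work closest to Theorem 4 is OpenAI (2026), which proves both (E) and the simplex inequality for convex bodies. That inequality is Theorem 4 for uniform densities. It is also a special case of Theorem 1(b), so an input of this strength cannot be avoided. Passing from a body to an exponential measure on a cone is a known device; see Klartag (2018). Our step is to lift a nonuniform density with the exponent $p+3$, for which the centering term has a definite sign.

In Theorem 2, an upper bound of order $(\log k)^2$ already follows from exponential tails and a union bound. The Gaussian comparisons of Eldan & Lehec (2014) and Bizeul (2026) give the same order for the squared expected maximum. These arguments do not give the constant $\gamma-1$, which identifies the simplex as extremal to second order.

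## 7 Discussion

The box and the simplex coincide on the line, so the univariate theorem of TWH cannot distinguish them. In higher dimensions the box remains exact for two clusters, while the simplex takes over in both large-$k$ limits studied here.

The main open case is $\log k\asymp p$. We conjecture that the isotropic simplex is asymptotically least favorable there too. The case of general covariance in the regime of Theorem 2 is also open. Finally, our arguments give no explicit value for $C$ in Theorem 1 or $t_0$ in Theorem 5.

## 8 Proofs

**Proof of Theorem 4:** Put $u=f^{-1/(p+3)}$, $\beta=(p+1)/(p+3)$ and

$$A=\int u^{-(p+1)}=\int f^\beta .$$

This is finite by Hölder's inequality, since $f$ has second moments and $\beta>p/(p+2)$.

The function $(t,z)\mapsto t\,u(z/t)$ is convex on $t>0$. Let $U$ be the log-concave vector in $\mathbf R^{p+1}$ with density proportional to $\exp\{-t\,u(z/t)\}$. Substitute $z=tx$, write $y=(1,x)^T$, and use

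$$\int_0^\infty t^{p+i}e^{-tu}\,dt=(p+i)!\,u^{-(p+1+i)} .$$

The normalizing constant is $p!A$, and

$$h(U)=\log(p!A)+p+1,\qquad EU=\frac{p+1}{A}\,c,\qquad EUU^T=\frac{(p+1)(p+2)}{A}\,S,$$

where $c=\int y\,uf$ and $S=\int yy^Tf$. Since $\det S=\det\Sigma$, the rank-one determinant formula gives

$$\det\operatorname{Cov}U=\Bigl(\frac{(p+1)(p+2)}A\Bigr)^{p+1}\det\Sigma\,\Bigl(1-\frac{p+1}{p+2}\cdot\frac{c^TS^{-1}c}{A}\Bigr).$$

Now $c^TS^{-1}c$ is the squared norm of the projection of $u$ onto the affine functions in $L^2(f)$. It is therefore at most $\int u^2f=A$, and the last factor is at least $1/(p+2)$.

By (E), $(p!A)^2\ge\det\operatorname{Cov}U$. Hence $A^{p+3}\ge v_p^2\det\Sigma$. Since $N_\beta=A^{(p+3)/2}$, this proves the case $\alpha=\beta$. Smaller orders follow by monotonicity.

Simplices have volume $v_p\sqrt{\det\Sigma}$ and give equality. Conversely, equality for some $\alpha<\beta$ forces $f$ to be uniform on a convex body and forces equality in (E). The cone over that body is then an affine image of an orthant, so the body is a simplex. □

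**Proof of Theorem 1:** A log-concave density has $f^{-1/(p+3)}$ convex. Part (b) thus follows from (Z) and Theorem 4.

For (a), rescale so that $\det\Sigma=1$. The eigenvalues of $\Sigma$ then lie in $[1/b,b]$. Call the reference simplex $\Delta$. We treat all sufficiently large $p$ together, and then each remaining $p$ separately.

*Large $p$.* Let $J$ index the nearest of $k$ optimal centers for $X$. The Gaussian maximum entropy bound gives

$$h(X)\le\log k+h(X-a_J)\le\log k+\frac p2\log\bigl(2\pi e\,\mathrm{MSE}_X(k)/p\bigr).$$

With (E) this proves (2). We now obtain a matching upper bound for $\Delta$.

Fix $\delta\in(0,1)$. Let $n_1,\dots,n_{p+1}$ be the unit facet normals of $\Delta$, and put $D=\{x:|\langle n_i,x\rangle|\le1\text{ for all }i\}$. Since $\Delta$ contains the centered ball of radius $b^{-1/2}$, we have $D\subset\sqrt b\,\Delta$.

Let $G$ be standard Gaussian in $\mathbf R^p$. By Šidák's inequality, $P(G\in\ell D)\ge P(|G_1|\le\ell)^{p+1}$. We can therefore choose $\ell=\ell(\delta)$ so that this probability is at least $e^{-\delta^2p/16}$. Also

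$$P\bigl(\bigl|\|G\|^2-p\bigr|>\delta p\bigr)\le2e^{-\delta^2p/8}.$$

On the shell $|\|x\|^2-p|\le\delta p$, the Gaussian density is at most $(2\pi)^{-p/2}e^{-(1-\delta)p/2}$. It follows that for $p\ge p_0(\delta)$ the symmetric convex body

$$H=\ell D\cap\{x:\|x\|^2\le(1+\delta)p\}$$

has volume at least $(2\pi e)^{p/2}e^{-\delta p}$.

Set

$$\rho=e^{2\delta}(e/2\pi)^{1/2}k^{-1/p},\qquad\tau=\sqrt b\,\ell\rho,$$

and take $k^{1/p}$ so large that $\tau\le1/2$. Then $(1-\tau)\Delta-\rho H\subset\Delta$.

Rogers & Zong (1997) show that, for $p\ge3$, a convex body $K$ can be covered by at most

$$(p\log p+p\log\log p+5p)\,\frac{\operatorname{vol}(K-K')}{\operatorname{vol}K'}$$

translates of a convex body $K'$. Since $v_p^{1/p}\to e$, after increasing $p_0$ we can cover $(1-\tau)\Delta$ by at most

$$\frac{e^{(1+\delta)p}}{\rho^p(2\pi e)^{p/2}e^{-\delta p}}=k$$

translates of $\rho H$.

It remains to move each point of $\Delta$ into $(1-\tau)\Delta$. In the barycentric coordinates $\xi$ of (1), this set is $\{\xi_i\ge\tau/q\text{ for all }i\}$. Put $\eta_i=(\tau/q-\xi_i)_+$ and $\sigma=\sum_i\eta_i$, and define

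$$\xi_i'=\frac\tau q+\frac{1-\tau}{1-\tau+\sigma}\Bigl(\xi_i-\frac\tau q\Bigr)_+ .$$

Then $\xi'$ lies in that set, and $\|\xi'-\xi\|^2\le\|\eta\|^2+4\sigma^2\|\xi\|^2$. Each $\xi_i$ has density at most $q$ and fourth moment at most $24/q^4$. Hence

$$E\|\eta\|^2\le\frac{\tau^3}{3q},\qquad E\sigma^4\le\frac{\tau^5}5,\qquad E\|\xi\|^4\le\frac{24}{q^2}.$$

By Cauchy–Schwarz, $E\|\xi'-\xi\|^2\le10\tau^{5/2}/q$. In the original coordinates the mean squared displacement is at most $30bp\tau^{5/2}$. Thus

$$\sqrt{\mathrm{MSE}_\Delta(k)}\le\rho\sqrt{(1+\delta)p}+\sqrt{30bp\,\tau^{5/2}}\le(1+2\delta)\rho\sqrt p,$$

once $k^{1/p}$ exceeds a constant depending only on $\delta$ and $b$. Comparison with (2) gives $g(k)\le8\delta$. Take $\delta\le\varepsilon/8$.

*Fixed $p<p_0$.* Suppose the assertion fails. Then there are $k_n\to\infty$, log-concave densities $f_n$, and simplices $\Delta_n$ with the same covariances as $f_n$, for which $g(k_n)>\varepsilon$.

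These laws have uniformly exponential tails. Along a subsequence they converge, with their moments, to a log-concave density $f$ and a simplex $\Delta$, with a common covariance of determinant one. The convergence $f_n\to f$ holds almost everywhere (Cule & Samworth 2010, Proposition 2). By concavity of $\log f_n$, it is uniform on compact subsets of the interior of the support of $f$.

We can write $\Delta_n=A_n\Delta$ with $A_n\to I$. Hence $k_n^{2/p}\mathrm{MSE}_{\Delta_n}(k_n)\to Q_pv_p^{2/p}$.

On any compact set $F$ as above, $f_n\ge(1-o(1))f$. Applying (Z) to the normalized restriction of $f$ to $F$ gives

$$\liminf_n k_n^{2/p}\mathrm{MSE}_{f_n}(k_n)\ge Q_p\Bigl(\int_Ff^{p/(p+2)}\Bigr)^{(p+2)/p}.$$

Let $F$ increase. By Theorem 4 the limit inferior is at least $Q_pv_p^{2/p}$, a contradiction. □

**Proof of Theorem 3:** Theorem 1 of TWH gives $4\,\mathrm{MSE}_Y(2)\ge\operatorname{Var}Y$ for every univariate log-concave $Y$. Let $v$ be the unit vector along the line joining the two optimal centers of $X$. Then

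$$B_X(2)\le B_{\langle v,X\rangle}(2)\le\tfrac34v^T\Sigma v\le\tfrac34\lambda_1 .$$

The box attains $3\lambda_1/4$ by halving its longest side.

Suppose a simplex also attains this value. It then has a marginal $Y$, with mean zero and density $f$, such that $4\,\mathrm{MSE}_Y(2)=\operatorname{Var}Y$.

The density $f$ is piecewise polynomial. It is not constant on its support, since a simplex has no parallel facets when $p\ge2$. By Brunn's theorem, $f^{1/(p-1)}$ is concave on the support. Hence there is an interval on which $f$ is positive and smooth and $(\log f)''$ is bounded above by a negative constant.

Let $a_1,a_2$ be optimal centers for $Y$, and put $\psi(x)=4\min_j(x-a_j)^2-x^2$. Then $\int\psi f=0$. Since $\psi$ has finitely many zeros, there is a smooth $\chi$, compactly supported in our interval, with $\int\chi\psi f<0$.

For small $s>0$, the density proportional to $(1+s\chi)f$ is log-concave and has mean $O(s)$. Under this density,

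$$4\,\mathrm{MSE}(2)-\operatorname{Var}\le s\int\chi\psi f+O(s^2)<0,$$

contradicting the univariate theorem.

Finally, a reference that is least favorable at every $k$ must be a simplex by Theorem 1(b). □

Theorem 5 needs two lemmas. The first uses the standard representation of a law with increasing failure rate as a concave transform of an exponential variable.

**Lemma 1** *Let $Y$ be log-concave with mean zero and variance one. Uniformly in its law,*

$$P(Y>t)\le(1+o(1))e^{-1-t}\quad\text{as }t\to\infty.$$

*There is also a universal $C_0$ such that $E[Y\mid A]\le\log(1/P(A))+C_0$ for every event $A$ of positive probability.*

**Proof:** The survival function of $Y$ is log-concave. Thus $Y$ has the law of $\phi(T)$, with $T$ standard exponential and $\phi$ increasing and concave. We have

$$\phi(s)=\phi(s)-E\phi(T)=\int_0^\infty\phi'(x)(1_{x<s}-e^{-x})\,dx,$$

$$1\ge\operatorname{Cov}(\phi(T),T)=\int_0^\infty\phi'(x)\,xe^{-x}\,dx .$$

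The function $\phi'$ is a nonnegative mixture of indicators $1_{(0,r)}$, $0<r\le\infty$. For such an indicator, the two integrals equal $\min(s,r)-1+e^{-r}$ and $1-(1+r)e^{-r}$. Their ratio for $r>s$ is at most its value at $r=s$. Therefore

$$\phi(s)\le R(s):=\sup_{0<r\le s}\frac{r-1+e^{-r}}{1-(1+r)e^{-r}} .$$

The ratio tends to $1$ as $r\to0$, and equals $r-1+o(1)$ as $r\to\infty$. Hence $R(s)=s-1+o(1)$, and $R(s)-s$ is bounded above.

The first claim follows from $P(Y>R(s))\le e^{-s}$. The second follows from $E[Y\mid A]\le E[\phi(T)\mid T>\log(1/P(A))]$. □

The next lemma limits the number of directions that a partition can explain. Its first step is the connection between Poincaré inequalities and maximal correlation in a Gaussian channel; see Klartag & Ordentlich (2025).

**Lemma 2** *Let $X$ be isotropic and log-concave, and let $J$ be a function of $X$ taking at most $e^M$ values. For $\theta>0$, the matrix $\operatorname{Cov}(E[X\mid J])$ has at most $4\kappa M/\theta^2$ eigenvalues that are at least $\theta$. All its eigenvalues are at most one.*

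**Proof:** The last claim follows from $\operatorname{Cov}(E[X\mid J])\preceq I$. Let $X'$ be the projection of $X$ onto the span of the $d$ eigenvectors in question. It is isotropic and log-concave. Put $Z=\sqrt t\,X'+G$, with $G$ an independent standard Gaussian vector.

For a coordinate $i$, let $\phi(Z)=E[X_i'\mid Z]$ and $u(x)=E\phi(\sqrt t\,x+G)$. Gaussian integration by parts and Bessel's inequality give

$$\|\nabla u(x)\|^2\le t\operatorname{Var}(\phi(Z)\mid X'=x).$$

By (P),

$$\operatorname{Var}\phi(Z)=\operatorname{Cov}(X_i',u(X'))\le\sqrt{\kappa t\operatorname{Var}\phi(Z)} .$$

Thus $\operatorname{Var}\phi(Z)\le\kappa t$, and $E\|X'-E[X'\mid Z]\|^2\ge d(1-\kappa t)$.

The derivative in $t$ of the mutual information $I(X';Z)$ is half this mean squared error (Guo, Shamai & Verdú 2005). Hence $I(X';Z)\ge\frac d2(t-\kappa t^2/2)$.

On the other hand, $Z$ is independent of $J$ given $X'$. The Gaussian channel capacity bound gives

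$$I(X';Z)=I(J;Z)+I(X';Z\mid J)\le M+\tfrac t2\,d(1-\theta).$$

Take $t=\theta/\kappa$ and compare the two bounds. □

**Proof of Theorem 5:** Consider any sequence of instances with $t_*=\min_jt_j\to\infty$. Write $Y_j=\langle v_j,X\rangle$, with $X$ isotropic and log-concave and $\|v_j\|=1$. Put $w_j=e^{-1-t_j}$ and $w=\sum_jw_j$.

The product in the theorem is at most $e^{-w}$. Passing to subsequences, we may assume $w\le\Lambda$ for a fixed $\Lambda$, since the case $w\to\infty$ is immediate. We must show that the probability of no exceedance is at least $e^{-w}-o(1)$.

*Step 1: the relevant directions are spread out.* Let $J$ be the first index with $Y_j>t_j$, and let $J=0$ if there is none. Fix $\eta\in(0,1)$. Call $j\ge1$ *good* if $P(J=j)\ge\eta w_j$.

The event that some threshold is exceeded, but no good one is, has probability at most $\eta\Lambda$. Since $\eta$ is arbitrary, it suffices to treat the good indices. All indices below are good.

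Put $a_j=E[X\mid J=j]$. Then $\langle a_j,v_j\rangle\ge t_j$. Lemma 1, applied in the direction of $a_j$, gives

$$\|a_j\|\le t_j+1+\log(1/\eta)+C_0 .$$

Expanding the square, we obtain

$$\|v_j-a_j/t_j\|^2\le C_1/t_j,\tag{3}$$

where $C_1$ depends only on $\eta$. We claim that

$$N:=\sum_j\frac{w_j}{t_j}\,a_ja_j^T\quad\text{satisfies}\quad\|N\|_{HS}\to0,\tag{4}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

For $L=t_*,2t_*,4t_*,\dots$, let $N_L$ be the part of the sum with $L\le t_j<2L$. There are at most $\Lambda e^{2L+1}$ such indices. Let $J_L$ equal $J$ when $J$ is one of them, and zero otherwise. For large $t_*$ it takes at most $e^{3L}$ values. Moreover,

$$\eta LN_L\preceq\operatorname{Cov}(E[X\mid J_L]),\qquad\operatorname{tr}(\eta LN_L)\le9\Lambda L^2 .$$

Split the eigenvalues of $\eta LN_L$ at $\theta$. By Lemma 2 and monotonicity of eigenvalues,

$$\|\eta LN_L\|_{HS}^2\le9\Lambda\theta L^2+12\kappa L/\theta^2 .$$

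The choice $\theta=L^{-1/3}$ gives $\|N_L\|_{HS}=O(L^{-1/6})$. Summing over $L$ proves (4).

*Step 2: conditioning on a convex set does not worsen the union bound.* Fix $c>0$. We show that, uniformly over convex sets $K$ with $P(X\in K)\ge c$ and over sets $S$ of good indices,

$$P(Y_j>t_j\text{ for some }j\in S\mid X\in K)\le\sum_{j\in S}w_j+o(1).\tag{5}$$

Let $\mu=E[X\mid X\in K]$ and $M=E[XX^T\mid X\in K]-I$. By Cauchy–Schwarz and (P),

$$\|M\|_{HS}^2=E[X^TMX-\operatorname{tr}M\mid X\in K]\le\sqrt{4\kappa/c}\,\|M\|_{HS}.$$

Thus $\|M\|_{HS}^2\le4\kappa/c$.

Fix $\theta\in(0,1)$. Let $\Pi$ be the orthogonal projection onto the span of $\mu$ and the eigenvectors of $M$ with eigenvalue greater than $\theta$. Its rank is at most $d=1+4\kappa/(c\theta^2)$. Let $M'$ be the positive part of $(I-\Pi)M(I-\Pi)$. Then $0\preceq M'\preceq\theta I$ and $\|M'\|_{HS}\le\|M\|_{HS}$.

Put $x_j=a_j^T(M'+\Pi)a_j/t_j$. By (4),

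$$\sum_jw_jx_j=\operatorname{tr}\{(M'+\Pi)N\}=o(1).$$

The indices with $x_j>\theta$ therefore have total weight $o(1)$. By Lemma 1 and $P(X\in K)\ge c$, they contribute $o(1)$ to the left side of (5).

For each remaining index, (3) gives

$$v_j^TM'v_j\le\frac{2\theta(1+C_1)}{t_j},\qquad\|\Pi v_j\|^2\le\frac{2(1+C_1)}{t_*}.\tag{6}$$

Given $X\in K$, the event $\|\Pi X\|>t_*^{1/4}$ has probability at most $d/(c\sqrt{t_*})=o(1)$. Outside this event, and for large $t_*$, we have $|\langle\Pi v_j,X\rangle|\le\theta$ simultaneously for all remaining $j$. An exceedance then requires

$$Y_j':=\langle(I-\Pi)v_j,X\rangle>t_j-\theta .$$

Given $X\in K$, the variable $Y_j'$ is log-concave because $K$ is convex. It has mean zero because $(I-\Pi)\mu=0$. By (6), its variance is at most $1+2\theta(1+C_1)/t_j$. The threshold $t_j-\theta$ is thus at least $t_j-\theta(2+C_1)$ standard deviations. Lemma 1 yields

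$$P(Y_j'>t_j-\theta\mid X\in K)\le(1+o(1))\,e^{\theta(2+C_1)}w_j .$$

Sum over $j$, and then let $\theta\to0$. Since $C_1$ does not depend on $\theta$, this proves (5).

*Step 3: iteration.* Fix $\delta\in(0,1/2)$. Since $\max_jw_j\to0$, the good indices can be divided into at most $2\Lambda/\delta+1$ blocks, with weights $\omega_r\le\delta$.

Let $K_r$ be the convex set on which no threshold in the first $r$ blocks is exceeded. We have

$$\prod_r(1-\omega_r)\ge e^{-w/(1-\delta)}\ge e^{-2\Lambda}.$$

Apply (5) successively with $c=e^{-2\Lambda}/2$. By induction over the bounded number of blocks,

$$P(X\in K_r)\ge\prod_{i\le r}(1-\omega_i)-o(1),$$

and this also verifies the condition $P(X\in K_r)\ge c$ needed at the next step. At the last block we obtain the lower bound $e^{-w/(1-\delta)}-o(1)$. Letting $\delta$ and $\eta$ tend to zero completes the proof. □

**Proof of Theorem 2:** Let $X$ be isotropic and log-concave, with optimal centers $a_j=s_jv_j$, where $s_j\ge0$ and $\|v_j\|=1$. Put $Y_j=\langle v_j,X\rangle$. Then

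$$B_X(k)=E\max_j(2s_jY_j-s_j^2)\le E(\max_jY_j)_+^2 .\tag{7}$$

Let $Z=\max_jY_j-\log k+1$. All estimates below are uniform in $p$ and $X$. For each fixed $x$, Theorem 5 gives

$$P(Z>x)\le1-\exp(-e^{-x})+o(1).$$

For large $k$, Lemma 1 gives $P(Z>x)\le2e^{-x}$ for all $x\ge0$.

Fix $r>0$ and put $Z_r=\max(Z,-r)$. Then $EZ_r^2=O(1)$. Dominated convergence gives $EZ_r\le E\max(V,-r)+o(1)$, where $V$ is a standard Gumbel variable. By (7),

$$\sqrt{B_X(k)}\le\bigl\{E(\log k-1+Z_r)^2\bigr\}^{1/2}\le\log k-1+E\max(V,-r)+o(1).$$

Let $r\to\infty$ and use $EV=\gamma$. This proves the upper bound.

For the simplex with $q=p+1\ge k$, let $J$ index the largest of $\xi_1,\dots,\xi_k$. The vector $\xi$ is independent of $E_1+\dots+E_q$, so

$$E\xi_J=\frac1q\,E\max_{j\le k}E_j=\frac1q\sum_{j=1}^k\frac1j .$$

Each $\xi_j$ has mean $1/q$ and standard deviation less than $1/q$. Its standardized version $Y_j$ is a unit linear functional of $X$, and $EY_J\ge\sum_{j=2}^k1/j$. Using the partition defined by $J$,

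$$B_X(k)\ge E\|E[X\mid J]\|^2\ge(EY_J)^2\ge\Bigl(\sum_{j=2}^k\frac1j\Bigr)^2 .$$

The last sum is $\log k+\gamma-1+o(1)$.

Finally, the isotropic cube satisfies $Ee^{\langle a,X\rangle}\le e^{\|a\|^2/2}$. Jensen's inequality gives

$$B_X(k)\le2\log\sum_{j=1}^kE\exp\bigl(\langle a_j,X\rangle-\|a_j\|^2/2\bigr)\le2\log k .\qquad\square$$
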